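# Linear Denoisers at the Interpolation Threshold: The Law of the Double Descent Peak and a Sharp Transition in the Training SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonthalia & Nadakuditi (2023) computed the generalization error of the least squares linear denoiser for rank 1 data and Marchenko–Pastur noise, when the ratio $c$ of dimension to sample size differs from 1. We solve the excluded case $c=1$, where the double descent peak lies. Our data consist of finitely many directions of any strength and a diffuse part of any rank. When the diffuse part has effective signal to noise ratio (SNR) below 1, we show that the error stays bounded in probability, and we give its asymptotic law in terms of a Gaussian matrix. The law is in general not a point mass. When this SNR is at least 1 and the data leave a fixed fraction of the dimensions unused, the error diverges. Both results follow from one finite dimensional fact: the null vector of a fixed matrix plus a random orthonormal frame has a density comparable to a seminorm.

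## 1 Introduction

A denoiser is trained by corrupting clean examples and learning to undo the corruption. More examples do not always help. For a linear denoiser on $\mathbb R^M$ trained on $N$ points, the test error peaks near $N=M$.

Sonthalia & Nadakuditi (2023) explained this for rank 1 data. Let the training data have norm $\theta$, and put $f=\theta^2/(1+\theta^2)$. For $M/N\to c>1$, their Theorem 1 gives the leading terms of the expected error as
$$\hat\theta_{tst}^2(1-f)^2+\frac{f}{M-N},\tag{1}$$
where $\hat\theta_{tst}$ is the test SNR. Their formula for $c<1$ has a similar pole. These formulas locate the peak but do not describe it. Their proof replaces certain quadratic forms by their means, and those forms need not concentrate when $M/N\to1$. We develop a method that works in this window, including at $M=N$.

**Contributions.**

1. We find the asymptotic law of the test error when $M/N\to1$, for data whose rank may be full (Theorem 1). When $M\ge N$ the noise spectrum is unrestricted.
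2. We show that the SNR condition of Theorem 1 is sharp, and we bound the rate of divergence beyond it (Theorem 2).
3. We complete (1) at $c=1$ for Gaussian noise (Corollary 1). We also show that a constant factor reduction of the training SNR can remove the divergence for diffuse data under orthogonal noise, but not under Marchenko–Pastur noise (Corollary 2).

### 1.1 Related work

Kausik et al. (2024) extended (1) to data of fixed rank $r<|M-N|$ and to distribution shift, again for $c\ne1$. Ghane et al. (2026) treat Gaussian data of full rank and Gaussian noise with general covariance, for $c<1$. Cui & Zdeborová (2023) study nonlinear denoising autoencoders. Pourkamali & Macris (2024) allow high rank and general rotationally invariant noise, but they estimate the observed matrix and do not learn a map for new inputs. In ordinary Gaussian regression, inverse chi-squared laws for the error are classical (Breiman & Freedman, 1983).

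The location of our transition is the one suggested by the outer radius in the single ring theorem (Haagerup & Larsen, 2000; Guionnet et al., 2011). For square matrices of bounded norm, Benaych-Georges & Rochet (2016) control the resolvent outside the ring and obtain Gaussian fluctuations. We need rectangular matrices of unbounded norm, and lower bounds inside the ring. Our density computation is of Kac–Rice type, in the spirit of Edelman et al. (1994). The additional observation is that the resulting expected determinant is comparable to a seminorm, so it never has to be evaluated.

## 2 Problem Set Up

The columns of $X\in\mathbb R^{M\times N}$ are the clean training points, with their scale absorbed into $X$. Given training noise $A$, the minimum norm least squares denoiser is $W=X(X+A)^\dagger$. Its test error is
$$R=\frac1{N_{tst}}\mathbb E_{A_{tst}}\|X_{tst}-W(X_{tst}+A_{tst})\|_F^2 .$$
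This is a random variable through $A$. Formula (1) concerns its mean.

**We ask what the law of $R$ is when $M/N\to1$, and how much training noise keeps it bounded.**

Write $n=\max(M,N)$, $p=\min(M,N)$ and $d=|M-N|$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma$ for the uniform probability measure on the unit sphere of $\mathbb R^n$.

### 2.1 Signal to Noise Ratio (SNR)

Let $\Theta=X_{tst}X_{tst}^T/N_{tst}$. The squared test and training SNRs are $\hat\theta_{tst}^2=\operatorname{Tr}\Theta$ and $\hat\theta_{trn}^2=\|X\|_F^2/\|A\|_F^2$.

## 3 Theoretical Problem Assumptions

Limits are taken as $n\to\infty$ with $M/N\to1$. The gap $d$ may be zero, bounded or unbounded.

### 3.1 Assumptions about the noise

**Assumption 1.** *The training noise $A$ has full rank, and its law is invariant under left and right multiplication by orthogonal matrices.*

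- *If $M\ge N$, we condition on $A^TA$ and set $\tilde X=X(A^TA)^{-1/2}$.*
- *If $M<N$, we condition on the singular values of $A$, assume that their ratios are at most a constant $K$, and set $\tilde X=M^{-1/2}\|A^\dagger\|_F\,X$.*

*The test noise is independent of $A$ and has uncorrelated entries of mean $0$ and variance $1/M$.*

We call $\tilde X$ the whitened data. Let $\ell_1\ge\ell_2\ge\cdots$ be the singular values of $\tilde X/\sqrt n$. We call the noise *orthogonal* if all its singular values are equal. In that case $\sum_i\ell_i^2=(1+o(1))\hat\theta_{trn}^2$.

### 3.2 Assumptions about the data

**Assumption 2.** *The matrices $X$ and $X_{tst}$ are deterministic, and $\hat\theta_{tst}=O(1)$. For a fixed $r\ge0$, the numbers $\ell_1,\dots,\ell_r$ are positive, and*
$$(d+1)\,\ell_{r+1}^2\to0,\qquad \sum_{i>r}\ell_i^2\to\Lambda .$$

The first $r$ singular values may depend on $n$ in any way. The others form the *diffuse part*, whose rank is unrestricted. If its whitened singular values are bounded, the first condition holds throughout the window $M/N\to1$. If $d$ is bounded, they need only be $o(\sqrt n)$. Data of rank $r$ have $\Lambda=0$.

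Let $U$ hold the top $r$ left singular vectors of $\tilde X$, and let $P=I-UU^T$.

## 4 Theoretical Results and Consequences

We first describe the limiting model, for $\Lambda<1$. Let $(k_1,k_2)=(r+d,r)$ if $M\ge N$, and $(k_1,k_2)=(r,r+d)$ if $M<N$. Put
$$S=\sqrt{1-\Lambda}\,\operatorname{diag}(\ell_1^{-1},\dots,\ell_r^{-1}),\qquad J=I_r\oplus\sqrt\Lambda\, I_{k_2-r}.$$
Let $\bar S$ and $E$ be $S$ padded with zeros to sizes $k_1\times k_2$ and $k_1\times r$. Let $\Gamma\in\mathbb R^{k_1\times k_2}$ and $\Gamma'\in\mathbb R^{k_1\times M}$ be independent standard Gaussian matrices, and set
$$H=\Gamma+\bar S,\qquad F=JH^\dagger(EU^T-\Gamma'P).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\Lambda<1$. Then*
$$R_*=\frac{\operatorname{Tr}(F\Theta F^T)+\operatorname{Tr}(P\Theta)+\|JH^\dagger\|_F^2+\Lambda}{1-\Lambda}\tag{2}$$
*is bounded in probability, and $\mathbb Eh(R)-\mathbb Eh(R_*)\to0$ for every bounded Lipschitz function $h$.*

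When $r=0$, the terms containing $F$ and $H$ vanish.

The converse does not need Assumption 2. For $\varepsilon>0$, let $\Lambda_\varepsilon=\sum_i\min(\ell_i^2,\varepsilon)$.

**Theorem 2.** *Let Assumption 1 hold, and let $\operatorname{rank}X\le(1-\delta)p$ for a fixed $\delta>0$. Let $\varepsilon=\varepsilon_n$ satisfy $(d+1)\varepsilon\to0$.*

1. *If $\liminf\Lambda_\varepsilon\ge1$, then $R\to\infty$ in probability.*
2. *If $\liminf\Lambda_\varepsilon>1$, there is $c_0>0$ such that, with probability tending to one,*
$$R\ge\frac{c_0}{\varepsilon\,(d+\log(1/\varepsilon))}.$$

Taking $\varepsilon=\ell_{r+1}^2$ gives a dichotomy. Under Assumptions 1 and 2 and the rank condition, **$R$ is bounded in probability if and only if $\Lambda<1$.** Some rank condition is necessary: if $X=2I$ and $A$ is an orthogonal matrix, then $\|W\|\le2$.

For $M\ge N$, the model in Theorem 1 has an exact counterpart at every size.

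**Proposition 1.** *Let Assumption 1 hold, with any $M\ge N$ and $r=\operatorname{rank}X<N$. Define $E$ with $\Lambda=0$. Then $W=U(GU+E)^\dagger G$ almost surely, where $G/\sqrt M$ consists of $r+d$ rows of a Haar orthogonal $M\times M$ matrix.*

For $r=1$, Gaussian noise and $c>1$, the law of large numbers gives $\ell_1^{-2}\sim d/\theta^2$ and $|GU+E|^2\sim d/f$. Proposition 1 then returns the two terms of (1), in probability.

### 4.1 Insights and Phenomena

#### 4.1.1 The Height of the Peak.

**Corollary 1.** *Let $X=\theta uv^T$ with unit vectors $u,v$, and let the test data lie on the line through $u$, with $\hat\theta_{tst}$ fixed. Let $A$ have independent $\mathcal N(0,1/M)$ entries. Suppose $d$ is fixed and $\theta^2/(1+\theta^2)\to f\in(0,1]$. For either sign of $M-N$, the error $R$ converges in law to*
$$\hat\theta_{tst}^2\Big(1-f+\sqrt{f(1-f)}\,\frac{\zeta}{\chi}\Big)^2+\frac f{\chi^2},$$
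*where $\zeta\sim\mathcal N(0,1)$ and $\chi^2\sim\chi^2_{d+1}$ are independent.*

At constant training SNR we have $f=1$, and the limit is $1/\chi^2_{d+1}$. Its mean is infinite exactly when $d\le1$. So for rank 1 data the pole in (1) reflects a heavy tail, while the typical error at $M=N$ is of order one.

#### 4.1.2 The Role of Training Noise.

Sonthalia & Nadakuditi (2023) observed that lowering the training SNR mitigates the peak in neural networks, and noted that their linear model does not capture this. For data of high rank, the outcome depends on the noise spectrum.

**Corollary 2.** *Let Assumption 1 hold with $\|A\|_F^2\sim N$. Let $\|X\|=O(1)$ and $\operatorname{rank}X\le(1-\delta)p$, let $\hat\theta_{tst}$ be fixed, and let $\hat\theta_{trn}\to t>0$.*

1. *For orthogonal noise and $t<1$,*
$$R\to\frac{\hat\theta_{tst}^2+t^2}{1-t^2}\quad\text{in probability.}$$
2. *For orthogonal noise and $t\ge1$, $R\to\infty$ in probability. If $t>1$, then $R\ge c_0n/(d+\log n)$ with probability tending to one.*
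3. *If $M\ge N$ and the spectrum of $A^TA$ converges to the Marchenko–Pastur law, that lower bound holds for every $t>0$.*

The limit in part 1 exceeds $\hat\theta_{tst}^2$, the error of $W=0$. Orthogonal noise therefore caps the peak, but it does not make the threshold a good place to train.

## 5 Proof of Theorem 1

The lemmas are proved in the appendices. By passing to subsequences, we may assume that the sign of $M-N$ is fixed and that $d$ is constant or tends to infinity.

### 5.1 Step 1: Separate bias and variance.

**Lemma 1** (Sonthalia & Nadakuditi, 2023)**.** $R=\operatorname{Tr}\big((I-W)\Theta(I-W)^T\big)+\|W\|_F^2/M$.

### 5.2 Step 2: Express $W$ through a square resolvent.

Write $\tilde X=U\Sigma V^T+X_0$, where $\Sigma=\sqrt n\operatorname{diag}(\ell_1,\dots,\ell_r)$, $U^TX_0=0$ and $X_0V=0$. In each case below, $Q$ is a Haar orthogonal $n\times n$ matrix and
$$Z=(X_\square+Q)^{-1}.$$

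**The case $M\ge N$.** By invariance, $A=Q_1(A^TA)^{1/2}$, where $Q_1$ consists of the first $p$ columns of $Q$, and $Q$ is independent of $A^TA$. Let $X_\square$ be $X_0$ with $d$ zero columns appended. Put
$$\hat V=V\oplus I_d,\quad G=\sqrt{n(1-\Lambda)}\,\hat V^TZ,\quad \Omega=GG^T/n,\quad H_n=GU+E.$$

**Lemma 2.** *Suppose $Z$ exists and $H_n$ has rank $r$. For every $x$,*
$$Wx=Ua+X_\square Z(x-Ua-G^Tw/n),$$
*where $(a,w)$ is the unique solution of $H_na+\Omega w=Gx$ and $H_n^Tw=0$.*

**The case $M<N$.** Scaling $X$ and $A$ together leaves $W$ unchanged, so assume $\|A^\dagger\|_F^2=M$. Then $\tilde X=X$. Write $A=DQ_1$, where $D=(AA^T)^{1/2}$, $Q_1$ consists of the first $p$ rows of $Q$, and $Q$ is independent of $D$. Let $X_\square$ be $D^{-1}X_0$ with $d$ zero rows appended. Put
$$Z_D=Z(D^{-1}\oplus I_d),\quad [G_1,G_2]=\sqrt{n(1-\Lambda)}\,V^TZ_D,\quad H_n=[G_1U+S,\;G_2],$$
where $G_2$ has $d$ columns.

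**Lemma 3.** *Suppose $Z$ exists and $H_n$ has rank $r$. For every $x$,*
$$Wx=x-y+X_0Z_D(y\oplus\beta),\qquad y=Px+U\alpha,$$
*where $(\alpha,\beta)$ minimizes $|Z_D(y\oplus\beta)|$ subject to $H_n(\alpha\oplus\beta)=SU^Tx-G_1Px$.*

In this case $\|D^{-1}\|\le K$, $\operatorname{Tr}D^{-2}=M$, and $D$ has Haar eigenvectors. Hence
$$\mathbb E\big|\,|D^{-1}u|^2-1\big|=O(n^{-1/2})\quad\text{for every unit vector }u.\tag{3}$$
So $D^{-1}$ is asymptotically an isometry on any deterministic subspace of fixed dimension. Also $\|X_\square\|_F^2/n\to\Lambda$ in probability. We pass to a subsequence along which these limits hold almost surely, and condition on $D$.

In both cases there is now a sequence $\varepsilon\ge1/n$ with
$$\|X_\square\|^2\le n\varepsilon,\qquad (d+1)\varepsilon\to0,\qquad \|X_\square\|_F^2/n\to\Lambda<1.\tag{4}$$

### 5.3 Step 3: Find the density of a null vector.

The next lemma is the main tool. It makes no assumption on $T$.

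**Lemma 4.** *Let $T\in\mathbb R^{(n-1)\times n}$, and let $Q'$ consist of the first $n-1$ rows of $Q$. Almost surely, $\binom{T}{0}+Q$ is invertible. Let $v$ be a unit vector spanning $\ker(T+Q')$, with a random sign. Then $v$ has a density $\rho$ with respect to $\sigma$, which vanishes outside $\mathcal E=\{|Tv|<1\}$. There is a seminorm $\nu$ on $\mathbb R^n$ such that, on $\mathcal E$,*
$$\nu(v)\le\rho(v)\le\frac{\nu(v)}{b(v)},\qquad b(v)=\sqrt{1-|Tv|^2}.$$

A seminorm cannot put much of its mass on a small set. This has the following consequence.

**Lemma 5.** *Assume (4). For a unit vector $x$, let $v_x$ be a randomly signed unit vector with $(X_\square+Q)v_x\in\mathbb Rx$. There is a constant $C$ such that, for all large $n$, all $x$ and all Borel sets $\mathcal A$,*
$$\Pr(v_x\in\mathcal A)\le C\sigma(\mathcal A)^{1/6}.$$

### 5.4 Step 4: Estimate the resolvent.

**Lemma 6.** *Assume (4). Then $Z$ exists with probability tending to one, and the following hold.*

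1. *Let $\mathcal X$ be a deterministic subspace of dimension $o(1/\varepsilon)$. Let $B$ be a deterministic $n\times n$ matrix with $\|B\|^2=O(n\varepsilon)$ and $\|B\|_F^2=O(n)$. Uniformly over unit $x,y\in\mathcal X$,*
$$|Zx|^2=\frac1{1-\Lambda}+o_P(1),\qquad |BZx|^2=\frac{\|B\|_F^2}{n(1-\Lambda)}+o_P(1),\qquad y^TBZx=o_P(1).$$
2. $\|X_\square Z\|^2=o_P(n/(d+1))$.
3. *Let $V_1\in\mathbb R^{n\times k}$ and $V_2\in\mathbb R^{n\times j}$ be deterministic with orthonormal columns, where $j$ is fixed and $X_\square V_1=0$. Then $\sqrt{n(1-\Lambda)}\,V_1^TZV_2$ can be coupled to a standard Gaussian matrix with error $o_P(\sqrt k)$.*

Condition (4) is unchanged by transposition, so the lemma also applies to $X_\square^T$ and $Z^T$.

### 5.5 Step 5: Assemble the error.

Fix finitely many deterministic vectors $x$ of bounded norm. We claim that, under one coupling, each satisfies
$$|(I-W)x|^2=\frac{|Fx|^2+|Px|^2}{1-\Lambda}+o_P(1),\tag{5}$$
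and that those with $U^Tx\to0$ also satisfy
$$|Wx|^2=\frac{|Fx|^2+\Lambda|x|^2}{1-\Lambda}+o_P(1).\tag{6}$$
Let $\mathcal X_0$ be the span of these vectors and the columns of $U$.

First, $\|H^\dagger\|_F=O_P((d+1)^{-1/2})$, uniformly in $S$. Indeed, for tall $H$, the quantity $\|H^\dagger\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. Given the other columns, each squared distance is noncentral $\chi^2_{d+1}$, which stochastically dominates $\chi^2_{d+1}$. For wide $H$, use rows.

For matrices of equal rank, $\|H_n^\dagger-H^\dagger\|\le2\|H_n^\dagger\|\|H^\dagger\|\|H_n-H\|$, and the row space projections differ by at most $\|H^\dagger\|\|H_n-H\|$ (Wedin, 1973). So a perturbation of $H$ of size $o_P(\sqrt{d+1})$ preserves its rank with probability tending to one. It changes $H^\dagger$ by $o_P((d+1)^{-1/2})$ and $H^\dagger H$ by $o_P(1)$.

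**The case $M\ge N$.** Lemma 6(3) couples $G$ on $\mathcal X_0$ to $\Gamma U^T+\Gamma'P$, with error $o_P(\sqrt{d+1})$. Lemma 6(1), applied to $Z^T$, gives $\|\Omega-I\|=o_P(1)$.

In Lemma 2, $H_na$ is the projection of $Gx$ onto the range of $H_n$ for the inner product defined by $\Omega^{-1}$. This projection is within $o_P(1)$ of the orthogonal one in operator norm. Therefore
$$a=H^\dagger(\Gamma U^T+\Gamma'P)x+o_P(1)=U^Tx-Fx+o_P(1),\qquad |w|=O_P(\sqrt{d+1}).$$
In particular $|a|=O_P(1)$. Since $|G^Tw|/n=O_P(\sqrt{(d+1)/n})$, Lemma 6(2) shows that the term containing $w$ is negligible. With $y=x-Ua\in\mathcal X_0$, we get
$$Wx=Ua+X_\square Zy+o_P(1),\qquad |y|^2=|Fx|^2+|Px|^2+o_P(1).$$
Lemma 6(1) with $B=X_\square$, together with $U^TX_\square=0$, gives (5) and (6).

**The case $M<N$.** We couple $H_n$ to $H$, and $G_1Px$ to $\Gamma'Px$, with error $o_P(\sqrt{d+1})$. For constant $d$, this follows from Lemma 6(3) and (3). For $d\to\infty$, the matrix $G_1$ is $O_P(1)$ on $\mathcal X_0$ and so is negligible. The transposed form of Lemma 6(3) then handles $G_2$.

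By Lemma 6(1) and (3), uniformly on $\mathcal X_0\oplus\mathbb R^d$,
$$(1-\Lambda)|Z_D(y\oplus\beta)|^2=(1+o_P(1))(|y|^2+|\beta|^2).$$
The solution of the constraint in Lemma 3 with least Euclidean norm is
$$H_n^\dagger(SU^Tx-G_1Px)=H_n^\dagger H_n(U^Tx\oplus0)-H_n^\dagger G_1x=O_P(1).$$
By Pythagoras, the minimizer in Lemma 3 differs from it by $o_P(1)$. Hence $J(\alpha\oplus\beta)=Fx+o_P(1)$.

Now apply Lemma 6(1) with $B$ equal to $X_0$ padded with zeros. The vector $X_0Z_D(y\oplus\beta)$ has inner product $o_P(1)$ with $y$, and squared norm
$$\frac{\Lambda}{1-\Lambda}\big(|Px|^2+|\alpha|^2+|\beta|^2\big)+o_P(1).$$
It is also orthogonal to $U$. This gives (5) and (6).

**From vectors to traces.** Draw $x_1,\dots,x_j\sim\mathcal N(0,\Theta)$ and $x_1',\dots,x_j'\sim\mathcal N(0,I/M)$, independently of everything else. Let
$$R^{(j)}=\frac1j\sum_{i\le j}\big(|(I-W)x_i|^2+|Wx_i'|^2\big).$$
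Given $W$, this has mean $R$ by Lemma 1, and variance at most $2R^2/j$.

Define $R_*^{(j)}$ in the same way from the leading terms of (5) and (6). Its conditional variance is also at most $2/j$ times its squared conditional mean. That mean is $R_*+o_P(1)$, because $H^\dagger E=O_P(1)$ and $\|F\|_F^2/M=\|JH^\dagger\|_F^2+o_P(1)$. The bounds on $H^\dagger$ and $H^\dagger E$ also give $R_*=O_P(1)$.

For fixed $j$, condition on the sampled vectors. Equations (5) and (6) give $\mathbb Eh(R^{(j)})-\mathbb Eh(R_*^{(j)})\to0$. Letting $j\to\infty$ proves the theorem. ∎

## 6 Proof of Theorem 2

### 6.1 Step 1: Push the null vector to the boundary.

**Lemma 7.** *In Lemma 4, compute $\Lambda_\varepsilon$ from the singular values of $T/\sqrt n$. If $0<\eta<1$ and $\Lambda_\varepsilon\ge1-\eta/2$, then*
$$\Pr\big(b(v)^2\ge\eta\big)\le\pi(\eta):=\frac4{\sqrt\eta}\exp\Big(-\frac{\eta(\Lambda_\varepsilon-1+\eta)}{32\varepsilon}\Big).$$

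### 6.2 Step 2: Bound one column of the pseudoinverse.

Consider a $p\times n$ matrix $Y=X'+Q_1$, where $Q_1$ consists of the first $p$ rows of $Q$ and $\operatorname{rank}X'\le(1-\delta)p$. In this step, $\Lambda_\varepsilon$ and $\pi$ refer to $X'$, and we assume $\Lambda_\varepsilon\ge1-\eta/2$. After a rotation, $X'$ has at least $\delta p$ zero rows. By Lemma 4, $Y$ has full rank almost surely.

Fix a zero row $j$, and let $q$ be row $j$ of $Q$. Let $\mathcal K$ and $\mathcal Q$ be the kernels of the other $p-1$ rows of $Y$ and of $Q_1$, respectively. Both have dimension $d+1$. Let $\gamma=\|P_{\mathcal Q}P_{\mathcal K}\|$, where the factors are the orthogonal projections.

Form $T_s$ from the other $p-1$ rows of $X'$ and the $d$ rows of $s\Xi$, where $\Xi$ is an independent Gaussian matrix. Add to it the rows of $Q$ other than $q$. The null vector $v_s$ of this sum has $b(v_s)=|q\cdot v_s|$. Since $T_s^TT_s\succeq X'^TX'$, Lemma 7 gives $\Pr(|q\cdot v_s|^2\ge\eta)\le\pi(\eta)$.

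As $s\to\infty$, the vector $v_s$ converges up to sign to a unit vector $v$ spanning $\mathcal K\cap\ker\Xi$. By Fatou's lemma, $\Pr(|q\cdot v|^2>\eta)\le\pi(\eta)$.

Given the other $p-1$ rows of $Q_1$, the vectors $q$ and $v$ are independent and uniform on the unit spheres of $\mathcal Q$ and $\mathcal K$. Each sphere has a 1-net of size at most $3^{d+1}$. So each cap $\{u:u\cdot u_0\ge1/2\}$ has measure at least $3^{-d-1}$. Applying this first to $v$ and then to $q$, we find that $|q\cdot v|\ge\gamma/4$ with conditional probability at least $9^{-d-1}$. Hence
$$\Pr(\gamma^2>16\eta)\le9^{d+1}\pi(\eta).$$

The vector $z=Y^\dagger e_j$ lies in $\mathcal K$ and satisfies $q\cdot z=1$. Outside coordinate $j$, we have $X'z=-Q_1z$. Therefore
$$|X'z|^2=|z|^2-|P_{\mathcal Q}z|^2\ge(\gamma^{-2}-1)|P_{\mathcal Q}z|^2\ge\gamma^{-2}-1.$$
Apply Markov's inequality to the number of zero rows with $\gamma^2>16\eta$. With probability at least $1-2\cdot9^{d+1}\pi(\eta)$,
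$$\|X'Y^\dagger\|_F^2\ge\frac{\delta p}2\Big(\frac1{16\eta}-1\Big).\tag{7}$$

### 6.3 Step 3: Return to the denoiser.

If $M\ge N$, take $X'=\tilde X^T$, so that $W^T=Y^\dagger X'$. Expanding $X'=Y-Q_1$ gives
$$\|W\|_F^2-\|X'Y^\dagger\|_F^2=\|Y^\dagger\|_F^2-\|Q_1Y^\dagger\|_F^2\ge0.$$

If $M<N$, normalize as in Section 5.2 and take $X'=D^{-1}X$. Then $W=DX'Y^\dagger D^{-1}$, so $\|W\|_F\ge\|X'Y^\dagger\|_F/K$. Let $X_\varepsilon$ be $X$ with its singular values truncated at $\sqrt{n\varepsilon}$. Then $X'X'^T\succeq D^{-1}X_\varepsilon X_\varepsilon^TD^{-1}$. The right side has norm at most $K^2n\varepsilon$ and, by (3), trace $(1+o_P(1))n\Lambda_\varepsilon$. So the hypotheses pass to $X'$, in probability, with $K^2\varepsilon$ in place of $\varepsilon$.

In both cases $R\ge\|W\|_F^2/M$. For part 1, fix any small $\eta$. Then $9^{d+1}\pi(\eta)\to0$ because $(d+1)\varepsilon\to0$, and (7) applies. For part 2, take $\eta=C\varepsilon(d+\log(1/\varepsilon))$ with $C$ large. ∎

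## 7 Conclusion

At the interpolation threshold, the strong directions of the data make the test error random, and the diffuse part decides whether it is bounded. For rank deficient data the transition occurs exactly at $\Lambda=1$.

Three cases remain open. For $\Lambda\ge1$ we have a lower bound but no limit law. Theorem 1 does not cover an unbounded number of directions with $\ell_i^2$ of order $1/(d+1)$ or larger. For $M<N$, apart from Corollary 1, we require well conditioned noise.

## A Formulas for the Denoiser

**Proof of Lemma 1.** Expand the square, and use $\mathbb EA_{tst}=0$ and $\mathbb EA_{tst}A_{tst}^T=(N_{tst}/M)I$. □

**Proof of Lemma 2.** Let $Y=\tilde X+Q_1$, and regard $\mathbb R^p$ as a subspace of $\mathbb R^n$. For $z\in\mathbb R^p$ and $a=\Sigma V^Tz$, we have
$$Yz=Z^{-1}z+Ua,\qquad GYz=H_na.\tag{8}$$
If $Yz=0$, then $a=0$ and hence $z=0$. So $Y$ has full column rank. Since $X+A=Y(A^TA)^{1/2}$, it follows that $W=\tilde XY^\dagger$.

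Take $z=Y^\dagger x$, with residual $e=x-Yz$. The residual is orthogonal to $Z^{-1}z'$ for every $z'\perp\hat V$. Thus $e=G^Tw/n$ for some $w$. Applying $G$ to $x=Yz+e$ gives $Gx=H_na+\Omega w$. Orthogonality of $e$ to $YV$ gives $H_n^Tw=0$. These equations have a unique solution because $\Omega\succ0$. Finally, (8) gives $z=Z(x-Ua-e)$, and $Wx=Ua+X_\square z$. □

**Proof of Proposition 1.** Here $X_\square=0$ and $Z=Q^T$. Since $r<N$, the first claim of Lemma 4, after a rotation and a transposition, shows that $Y$ has full rank almost surely. Now $G$ is injective on the orthogonal complement of $Q_1V^\perp=YV^\perp$ and vanishes on $YV^\perp$. Hence $H_n\Sigma=GYV$ has rank $r$. Apply Lemma 2 with $\Omega=I$. □

**Proof of Lemma 3.** The equation $(X+A)z=x$ says that $(X_0+A)z=y$, where $y=x-Ua$ and $a=\Sigma V^Tz$. The first condition is equivalent to $z=Z_D(y\oplus\beta)$ for some $\beta\in\mathbb R^d$. The condition on $a$ then reads $Sa=G_1y+G_2\beta$. Substituting $a=U^Tx-\alpha$ gives the stated constraint, which is solvable. The pseudoinverse selects the shortest $z$, and $Wx=Ua+X_0z$. □

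## B The Null Vector

**Proof of Lemma 4.** *Invertibility.* Let $T_0=\binom T0$. Every nonempty principal minor of $T_0Q^T$ changes sign when a suitable row of $Q$ does. Hence $\mathbb E\det(I+T_0Q^T)=1$, and $\det(T_0+Q)$ is not identically zero.

Negating the last row of $Q$ exchanges the two components of the orthogonal group and preserves $|\det(T_0+Q)|$. By analyticity, the determinant is nonzero almost surely. So the kernel of $T+Q'$ is a line, and the last row of $Q$ is not orthogonal to it. This gives $|Tv|=|Q'v|<1$.

*The density.* For fixed $v$, the vector $Q'v$ consists of $n-1$ coordinates of a uniform unit vector. Its density at $y$ is $2/(\omega_n\sqrt{1-|y|^2})$, where $\omega_n$ is the area of the sphere. Given $Q'v=y$, the restriction of $Q'$ to $v^\perp$ is $(I-yy^T)^{1/2}O$, where $O:v^\perp\to\mathbb R^{n-1}$ is a uniform isometry.

Let $h$ be continuous with compact support in $\mathcal E$. Apply the area formula to $v\mapsto(T+Q')v$ and take expectations. For almost every small $y$,
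$$\mathbb E\!\!\sum_{v:(T+Q')v=y}\!\!h(v)=2\int h(v)\,\frac{\mathbb E\big[\,|\det((T+Q')|_{v^\perp})|\;\big|\;Q'v=y-Tv\big]}{\sqrt{1-|y-Tv|^2}}\,d\sigma(v).$$
Both sides are continuous at $y=0$. On the left, this holds because a line meets the sphere in at most two points, and these converge to the two null vectors. Therefore
$$\rho(v)=\frac{\varphi_v(b(v))}{b(v)},\qquad \varphi_v(s)=\mathbb E\big|\det(T|_{v^\perp}+D_sO)\big|.$$
Here $D_s$ multiplies the direction of $Tv$ by $s$ and fixes its orthogonal complement. If $Tv=0$, any direction will do.

*The comparison.* The determinant has the form $\alpha_0+s\alpha_1$. Replacing $O$ by $D_{-1}O$ shows that $(\alpha_0,\alpha_1)$ and $(\alpha_0,-\alpha_1)$ have the same law. Hence $\varphi_v(s)=\mathbb E\max(|\alpha_0|,|s\alpha_1|)$. For $0\le s\le1$, this gives
$$s\varphi_v(1)\le\varphi_v(s)\le\varphi_v(1).$$
The claimed bounds follow with $\nu(z)=|z|\varphi_{z/|z|}(1)$ and $\nu(0)=0$.

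*Convexity.* Fix a plane through the origin. Let $L$ be its rotation by a right angle, and let $B$ be an orthonormal basis of its complement. For a unit vector $v$ in the plane, $[Lv,B]$ is an orthonormal basis of $v^\perp$. Thus, with $O$ Haar orthogonal of size $n-1$,
$$\nu(v)=\mathbb E\big|\det([TLv,TB]+O)\big|.$$
Linearity in the first column writes this determinant as $\lambda(v)+\alpha$. Here $\lambda$ is a random linear form, and $\alpha$ does not depend on $v$. Negating the first column of $O$ negates $\alpha$ and fixes $\lambda$. So, on the plane,
$$\nu(z)=\mathbb E\max(|\lambda(z)|,\ |\alpha||z|),$$
which is a seminorm. Any two vectors lie in such a plane, so $\nu$ is a seminorm on $\mathbb R^n$. □

**Proof of Lemma 5.** Rotate so that $x=e_n$, and apply Lemma 4 to the first $n-1$ rows $T$ of $X_\square$. Then $\|T\|_F^2/n\to\Lambda$, uniformly in $x$. By Hölder's inequality,
$$\Pr(v_x\in\mathcal A)\le\Big(\int\nu^6d\sigma\Big)^{1/6}\Big(\int_{\mathcal E}b^{-3/2}d\sigma\Big)^{2/3}\sigma(\mathcal A)^{1/6}.$$
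It remains to bound the two integrals.

Let $\xi\sim\mathcal N(0,I_n)$ and $\psi=|\xi|^2-|T\xi|^2$. Its mean is $\mu=(1-\Lambda+o(1))n$, and its variance is $2\|I-T^TT\|_F^2=o(n^2)$. Hence $\sigma(\mathcal E)\to1$.

Since $\int_{\mathcal E}\nu\,d\sigma\le1$, the median of $\nu(\xi)$ is $O(\sqrt n)$. The $L^6$ norm of a seminorm of a Gaussian vector is at most an absolute constant times its median (Ledoux & Talagrand, 1991, Section 3.1). Since $|\xi|$ and $\xi/|\xi|$ are independent, $\int\nu^6d\sigma=O(1)$.

The variable $\psi$ is a linear combination of independent chi-squared variables, so it is self-decomposable. Every self-decomposable law is unimodal (Yamazato, 1978). A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson & Rogers, 1951). So, for large $n$, the density of $\psi$ is nondecreasing up to $3\mu/4$. It is therefore at most $4/\mu$ on $(-\infty,\mu/2]$, and $\mathbb E[\psi^{-3/4};\psi>0]=O(n^{-3/4})$. Jensen's inequality gives $\mathbb E|\xi|^{-3/2}\ge n^{-3/4}$, so
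$$\int_{\mathcal E}b^{-3/2}d\sigma=\frac{\mathbb E[\psi^{-3/4};\psi>0]}{\mathbb E|\xi|^{-3/2}}=O(1).\qquad\square$$

**Proof of Lemma 7.** Let $B$ be $T^TT/(n\varepsilon)$ with its eigenvalues truncated at 1, so that $\operatorname{Tr}B=\Lambda_\varepsilon/\varepsilon$. Let $\mathcal A=\{|Tv|^2\le1-\eta\}$ and $g=\Lambda_\varepsilon-1+\eta\ge\eta/2$. For $s\in\{\eta/8,\eta/4\}$, consider the diffeomorphism of the sphere
$$\Phi_s(v)=\frac{(I+sB)v}{|(I+sB)v|}.$$
Since $B$ commutes with $T^TT$, we have $|T\Phi_s(v)|\le(1+s)|Tv|$. So $\Phi_s(\mathcal A)\subset\mathcal E$.

The Jacobian of $\Phi_s$ is $\det(I+sB)/|(I+sB)v|^n$. We have $B^2\preceq B$, and $nv^TBv\le(1-\eta)/\varepsilon$ on $\mathcal A$. So on $\mathcal A$ the logarithm of the Jacobian is at least
$$\frac s\varepsilon\Big[\big(1-\tfrac s2\big)\Lambda_\varepsilon-\big(1+\tfrac s2\big)(1-\eta)\Big]=\frac s\varepsilon\Big[\big(1-\tfrac s2\big)g-s(1-\eta)\Big]\ge\frac{\eta g}{32\varepsilon}.$$
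Changing variables and using $\int_{\mathcal E}\nu\,d\sigma\le1$, we get $\int_{\mathcal A}\nu\circ\Phi_s\,d\sigma\le e^{-\eta g/(32\varepsilon)}$.

Now take $s=\eta/8$. The identity $v=2(I+sB)v-(I+2sB)v$ and the triangle inequality give
$$\nu(v)\le2(1+s)\,\nu(\Phi_s(v))+(1+2s)\,\nu(\Phi_{2s}(v)).$$
Integrate over $\mathcal A$, where $\rho\le\nu/\sqrt\eta$. □

## C Resolvent Estimates

**Proof of Lemma 6.** *Part 1.* Fix unit vectors $x,y$, and let $T=(I-xx^T)X_\square$. Then
$$(X_\square+Q)v_x=\Big(x^TX_\square v_x\pm\sqrt{1-|Tv_x|^2}\Big)x.\tag{9}$$
The functions $|Tv|$, $x^TX_\square v$, $|Bv|$ and $y^TBv$ are $O(\sqrt{n\varepsilon})$-Lipschitz. Fix $\tau>0$. By concentration on the sphere, for large $n$ they lie within $\tau$ of $\sqrt\Lambda$, $0$, $\|B\|_F/\sqrt n$ and $0$, respectively, outside a set of measure $Ce^{-c'\tau^2/\varepsilon}$. Lemma 5 gives the same bound for $v_x$, with different constants.

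On this event, for small $\tau$, the scalar in (9) is close to $\sqrt{1-\Lambda}$ in absolute value. The kernel of $X_\square+Q$ lies in $\mathbb Rv_x$, so $Z$ exists. Moreover $Zx$ is $v_x$ divided by that scalar. This gives the three estimates at $(x,y)$ with error $O(\tau)$.

Take a union bound over pairs in a $1/4$-net of the unit sphere of $\mathcal X$. There are at most $81^{\dim\mathcal X}=e^{o(1/\varepsilon)}$ pairs. The norm of a quadratic or bilinear form is at most twice its largest absolute value on the net. This proves uniformity.

*Part 2.* Choose $k$ with $d+1\ll k\ll1/\varepsilon$. Let $\mathcal X$ be a uniformly random subspace of dimension $k$, independent of $Q$. With probability tending to one, the top right singular vector of $X_\square Z$ has squared projection at least $k/(2n)$ on $\mathcal X$. By part 1,
$$\frac k{2n}\|X_\square Z\|^2\le\|X_\square ZP_{\mathcal X}\|^2=O_P(1).$$

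*Part 3.* By passing to subsequences, assume that $k\to\infty$ or that $k$ is fixed.

Suppose $k\to\infty$. Then $(n/k)|V_1^Tv|^2\to1$ in probability under $\sigma$, and hence also for $v=v_x$. By part 1 and polarization, the matrix in question has Gram matrix $k(I_j+o_P(1))$. Its law is invariant under left multiplication by orthogonal matrices, because $X_\square V_1=0$. It is therefore a uniform orthonormal frame times the square root of its Gram matrix, with the two factors independent. A standard Gaussian matrix has the same form. Couple the two by using the same frame.

Suppose $k$ is fixed. Extend $V_1$ to $m$ orthonormal columns $V'$. Let $Z'$ be the resolvent for $X_\square(I-V'V'^T)$, which also satisfies (4) when $m\varepsilon\to0$. Lemma 5 and part 1 show that $y^TZx$ and $y^TZ'x$ are $O_P(|x||y|/\sqrt n)$ for deterministic $x,y$. So, for fixed $m$,
$$V_1^T(Z'-Z)V_2=(V_1^TZ'X_\square V')(V'^TZV_2)=O_P(\sqrt\varepsilon)\,O_P(n^{-1/2}).$$
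This remains $o_P(n^{-1/2})$ if $m\to\infty$ slowly enough.

By the previous case, $\sqrt{n(1-\Lambda)}\,V'^TZ'V_2$ is $\sqrt m$ times a uniform $m\times j$ frame times $I_j+o_P(1)$. Its first $k$ rows converge in law to a standard Gaussian matrix. This gives the required coupling. □

## D Proofs of the Corollaries

**Proof of Corollary 1.** Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$. Then so are
$$g_1=\frac{\theta g+g'}{\sqrt{1+\theta^2}},\qquad g_2=\frac{\theta g'-g}{\sqrt{1+\theta^2}}.$$
Put $\chi=|g_1|$ and $\zeta=g_1\cdot g_2/\chi$. Writing $f$ for $\theta^2/(1+\theta^2)$, we have
$$\frac{g'\cdot(\theta g+g')}{|\theta g+g'|^2}=1-f+\sqrt{f(1-f)}\,\frac\zeta\chi.\tag{10}$$

Suppose $M\ge N$. Then $M/(v^T(A^TA)^{-1}v)\sim\chi^2_{d+1}$, so $\ell_1^{-1}$ has the law of $|g'|/\theta$. Apply Theorem 1 with $r=1$ and $\Lambda=0$. After a rotation, $E=g'/\theta$ and $H=g+g'/\theta$. Then $Fu$ equals (10), and $\|H^\dagger\|_F^2=f/\chi^2$.

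Suppose $M<N$, and take $u=e_1$. Let $a^T$ be the first row of $A$, let $A_-$ be the other rows, and let $\Pi$ project onto $\ker A_-$. Only the first row of $W$ is nonzero. It equals $(w,\,y^TA_-^\dagger)$, where
$$1-w=\frac{a^T\Pi(\theta v+a)}{|\Pi(\theta v+a)|^2},\qquad y=(1-w)\theta v-wa.$$
In a uniform basis of the kernel, $\sqrt M(\Pi v,\Pi a)$ converges in law to $(g,g')$. Hence $1-w$ converges to (10), and jointly
$$|(I-\Pi)y|^2=(1-w)^2\theta^2+w^2+o_P(1)\ \Rightarrow\ f(1+\zeta^2/\chi^2).$$
Given $\Pi$ and $a$, the variable $|y^TA_-^\dagger|^2/M$ is $|(I-\Pi)y|^2$ divided by a $\chi^2_{d+2}$ variable. Now $\chi^2+\zeta^2$ is $\chi^2_{d+2}$ and independent of $\zeta/\chi$, so it can serve as that denominator in the limit. The quotient is then $f/\chi^2$. □

**Proof of Corollary 2.** Parts 1 and 2 are Theorem 1 with $r=0$ and Theorem 2 with $\varepsilon=\ell_1^2$, which has order $1/n$.

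For part 3, let $B_s$ be $(A^TA)^{-1}$ with its eigenvalues truncated at $s$. Then $\tilde X\tilde X^T\succeq XB_sX^T$, and the right side has norm at most $s\|X\|^2$. By right invariance, its trace is
$$\|X\|_F^2\Big(\int\min(1/x,s)\,d\mu_1(x)+o_P(1)\Big),$$
where $\mu_1$ is the Marchenko–Pastur law with shape 1. The integral tends to infinity with $s$. Fix $s$ large and take $\varepsilon=s\|X\|^2/n$. Then $\Lambda_\varepsilon\ge2$ with probability tending to one, and Theorem 2 applies conditionally on $A^TA$. □
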